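\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\ZZ{\mathbb Z}
\def\eps{\varepsilon}
\def\gap{\operatorname{gap}}
\def\bfb{\boldsymbol{b}}
\def\bfc{\boldsymbol{c}}
\def\bfe{\boldsymbol{e}}
\def\bff{\boldsymbol{f}}
\def\bfx{\boldsymbol{x}}
\def\bfy{\boldsymbol{y}}
\def\bfxi{\boldsymbol{\xi}}
\def\bfpsi{\boldsymbol{\psi}}
\def\bfo{\boldsymbol{0}}
\def\bfone{\boldsymbol{1}}

\title{Lower bounds for the solution of the piecewise linear systems arising from parabolic obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit Euler method turns a parabolic obstacle problem into $\nu$ piecewise linear systems of dimension $n$, and the Newton-type iteration of Brugnano and Sestini solves each of them exactly in $O(n)$ steps. We show that the total bound $O(n\nu)$ is sharp for the five-point Laplacian on the unit square with time-independent data, even if the starting guess is taken from a fixed number of preceding time steps. This holds for every final time if $\nu\le\eta n$, and for every final time up to $\eta$ if $\nu\le2^{\eta n}$, where $\eta>0$ is a constant. For the problem that is discrete in space and continuous in time, we show that one node can leave the obstacle $2^{\Omega(n)}$ times, and that computing the solution at time $1$, with a tolerance given in binary, is PSPACE-complete. The data of the examples depend on the discretization, and the results concern exact or high-precision solution.
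\end{abstract}

\section{Introduction}

A monotone discretization of an obstacle problem is a linear complementarity problem with an $M$-matrix. Such a problem can be solved exactly by guessing the coincidence set, solving a linear system, and correcting the guess. This idea goes back to Chandrasekaran \cite{Ch}, and it is also known as the primal-dual active set strategy \cite{HIK} and as Howard's algorithm \cite{BMZ}. Brugnano and Sestini \cite{BS}, building on \cite{BC}, wrote it as a Newton-type iteration for {\em piecewise linear systems} (PLS), and proved that it ends within $n$ steps for $n$ unknowns, with Dirichlet or Neumann conditions.

Our subject is the parabolic problem of \cite[Section 5]{BS}, where one PLS is solved at each of $\nu$ time steps. The analysis in \cite{BS} gives $O(n\nu)$ linear systems in total. There the iteration is restarted from scratch at each time step, and the tables show nearly the same work being repeated twenty times. Since the data do not depend on time, it is natural to hope for a much smaller total when the previous solutions are used.

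In an important case this hope is justified. For a single system coming from the one-dimensional American put, Reisinger and Witte \cite[Proposition 2.4]{RW} showed that order $n$ iterations are needed. Yet, when each time step starts from the preceding solution, all $\nu$ steps together take at most $\nu+n$ iterations \cite[Corollary 2.6]{RW}; see also \cite{BMZ}. The slow convergence for a single system is due to the fact that nodes leave the obstacle one layer at a time \cite{GK}. Papadopoulos and Hinterm\"uller \cite{PH} have recently analyzed this effect, and they observe iteration counts of order $\sqrt n$ in two dimensions. These results leave open whether such a cost can recur at every time step once previous solutions are used.

One may also try to avoid the time steps altogether. For general Markov decision processes, Balaji et al.\ \cite{Bal} proved that finding the outcome of a number of steps of value iteration, given in binary, is EXPTIME-complete, and Fearnley and Savani \cite{FS} proved PSPACE-hardness results for the outcome of policy iteration and of the simplex method. These reductions design the transitions of the process. In an obstacle problem the matrix is fixed and symmetric, and the evolution is the gradient flow of a strongly convex function. We do not know of a comparable result in this setting.

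Here we prove three lower bounds for the five-point Laplacian on the unit square, with time-independent data that depend on the discretization.
\begin{itemize}
\item The iteration can need $\eta n$ linear systems at {\em every} time step, for every starting guess that releases only nodes released in the last $M$ time steps. Here $\eta>0$ depends only on $M$, and we assume either $\nu\le\eta n$, or a final time $\tau\le\eta$ and $\nu\le2^{\eta n}$ (Theorem~\ref{main}). Hence the bound $O(n\nu)$ is sharp in this range, and no bound $O(\nu)+{\rm poly}(n)$ holds.
\item In continuous time, one node can leave the obstacle and return to it $2^{\Omega(n)}$ times (Theorem~\ref{switch}).
\item Computing the continuous-time solution at time $1$ within $\eps$, with $\eps$ and the data given in binary, is PSPACE-complete (Theorem~\ref{pspace}). Unless ${\rm P}={\rm PSPACE}$, no method has a cost polynomial in the length of the data and in $\log(1/\eps)$.
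\end{itemize}
All three rest on one device: a few nodes above an obstacle can delay a pulse by a prescribed time and then return exactly to rest. Merging a train of pulses with a delayed copy doubles the number of pulses. Repeated doubling is, of course, the pattern of many exponential examples, such as \cite{KM,MY}.

Section~\ref{prob} states the discrete problem and the iteration. Section~\ref{circ} describes the circuits along which the pulses travel. Section~\ref{newt} realizes these circuits with the implicit Euler method and bounds the number of iterations. Section~\ref{semi} treats continuous time, and Section~\ref{concl} draws some conclusions.

\section{The parabolic obstacle problem}\label{prob}

Let $\Omega=(0,1)^2$, let $f$ and $\psi$ be independent of time, and consider
$$u_t\ge\triangle u+f,\qquad u\ge\psi,\qquad (u-\psi)(u_t-\triangle u-f)=0\qquad\mbox{in }\Omega\times(0,\tau],$$
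with $u=0$ on $\partial\Omega$. We use a grid with $n=N^2$ interior nodes and spacing $h=1/(N+1)$, and write $v\sim w$ for neighbouring nodes. The five-point matrix $L$ has entries $4$ on the diagonal and $-1$ for $v\sim w$. The unknown $\bfy$ represents $u-\psi$, and the data enter through an initial vector $\bfy(0)\ge\bfo$ and through
$$\bfc=L\bfpsi-h^2\bff .$$
We call $c_v$ the {\em load} of the node $v$. Every vector of loads is obtained with $\bfpsi=\bfo$, and also with $\bff=\bfo$.

Put $\Delta t=\tau/\nu$, $r=\Delta t/h^2$ and $T=rL$. As in \cite{BS}, step $m$ of the implicit Euler method is
\begin{equation}\label{pls}
\bfx(m)+T\max\{\bfo,\bfx(m)\}=\bfb(m):=\bfy(m-1)-r\bfc,\qquad \bfy(m)=\max\{\bfo,\bfx(m)\}.
\end{equation}
Equivalently, $\bfy(m)$ is the unique solution of $\bfy\ge\bfo$, $(I+T)\bfy\ge\bfb(m)$, $\bfy^T((I+T)\bfy-\bfb(m))=0$. Node by node this reads
\begin{equation}\label{node}
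(1+4r)\,y_v(m)=\max\Big\{0,\ y_v(m-1)-rc_v+r\sum_{w\sim v}y_w(m)\Big\}.
\end{equation}
When $y_v(m)=0$, the second term in braces is $x_v(m)$.

We use the standard facts that the map $\bfb(m)\mapsto\bfy(m)$ preserves order, because $I+T$ is an $M$-matrix \cite{CPS}, and is nonexpansive in the Euclidean norm, because it is a proximal map \cite{Br}. By (\ref{node}), $\max_vy_v(m)$ does not increase with $m$ if $\bfc\ge\bfo$. All this also holds for the problem {\em restricted} to a set $G$ of nodes, in which (\ref{node}) is imposed on $G$ and $\bfy$ is zero elsewhere. The next result is immediate from (\ref{node}) and uniqueness.

\begin{lem}\label{walls}
Let $\bfy(0),\dots,\bfy(\nu)$ solve the problem restricted to $G$. Give each node outside $G$ a load greater than $4\max_{v,m}y_v(m)$. Then the same vectors solve the problem on the whole grid, and $x_v(m)<0$ for $v\notin G$ and $1\le m\le\nu$.
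\end{lem}

Let $P(\bfx)$ be the diagonal matrix with entry $1$ where $x_v\ge0$ and $0$ elsewhere. The iteration of \cite{BS} for (\ref{pls}) is
\begin{equation}\label{iter}
(I+TP^k)\,\bfx^{k+1}=\bfb(m),\qquad P^{k+1}=P(\bfx^{k+1}),\qquad k=0,1,\dots,
\end{equation}
with $P^0=O$. We allow other diagonal $0$--$1$ matrices $P^0$, and denote by $K_m$ the least $k\ge1$ with $\bfx^k=\bfx(m)$. For every $P^0$ one has $K_m\le n+2$; see \cite[Corollary 2.3]{RW}.

The set of nodes {\em released} at step $i\ge1$ is $F(i)=\{v:x_v(i)\ge0\}$, and we put $F(0)=\{v:y_v(0)>0\}$. A starting matrix $P^0$ at step $m$ has {\em memory $M$} if its unit entries lie in the union of the sets $F(i)$ with $\max\{0,m-M\}\le i<m$. Both $P^0=O$ and the warm start $P^0=P(\bfx(m-1))$ have memory $1$.

\begin{rem}
If $\bfy(1)\ge\bfy(0)$ or $\bfy(1)\le\bfy(0)$, then $\bfy(m)$ and $\bfx(m)$ are monotone in $m$. In that case $P(\bfx(m))$ changes at most $n$ times, and the warm start gives $\sum_mK_m\le\nu+(n+1)^2$. Both parabolic tests of \cite{BS} are of this kind: the first starts from a subsolution and the second from a supersolution.
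\end{rem}

We shall need the layer-by-layer effect of \cite{GK,PH,RW} in the following form.

\begin{lem}\label{peel}
Let $v_1,\dots,v_{2D+1}$ be a path of nodes. Let $W$ be a set of nodes that contains, for $1<i<2D+1$, the neighbours of $v_i$ other than $v_{i\pm1}$. Suppose that $x_v(m)<0$ on $W$, that $b_v(m)<0<y_v(m)$ on the path, and that $P^0$ vanishes on $W$ and on the path. Then $K_m>D$.
\end{lem}

\begin{proof}
Write $A=I+T$, $\bfb=\bfb(m)$ and $\bfy=\bfy(m)$. Let $E$ be the set of unit entries of $P^k$. Then
$$A_{EE}\,\bfx^{k+1}_E=\bfb_E\le(A\bfy)_E\le A_{EE}\,\bfy_E .$$
Since $A_{EE}^{-1}\ge O$, we get $P^k\bfx^{k+1}\le\bfy$. For $v\in W\setminus E$ it follows that
$$x^{k+1}_v=b_v+r\sum_{w\sim v}(P^k\bfx^{k+1})_w\le b_v+r\sum_{w\sim v}y_w=x_v(m)<0 .$$
Thus every $P^k$ vanishes on $W$. If $P^{k-1}$ vanishes at a node and at its neighbours, then $\bfx^k$ equals $\bfb$ at that node. By induction, $x^k_{v_i}=b_{v_i}<0$ for $k\ge1$ and $k<i\le2D+1-k$. Taking $i=D+1$ shows that $\bfx^k\ne\bfx(m)$ for $k\le D$.
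\end{proof}

\section{Modeling through circuits}\label{circ}

A {\em circuit} is a finite directed graph whose vertices lie in $\ZZ^2$ and whose edges are unit segments, with the following properties.
\begin{description}
\item[C1:] One vertex, the {\em input}, has no entering edge, and every other vertex has one or two. Each vertex has a {\em level}, which is $0$ at the input and increases by $1$ along every edge.
\item[C2:] Each edge has an integer {\em delay} $d\ge0$. Each vertex with two entering edges is called a {\em gate} and is labelled $\cup$ or $\cap$.
\item[C3:] Both edges entering a gate have delay $0$. The tail of each of them has exactly one entering edge, again of delay $0$.
\end{description}
Place a finite set $S$ of nonnegative integers at the input. Every vertex $v$ then carries a set $S_v$: an edge of delay $d$ translates a set by $d$, and a gate forms the union or the intersection of the two sets it receives. Let $\gap(S)$ be the least distance between two elements of $S$, with $\gap(S)=\infty$ if $|S|\le1$. The circuit is {\em admissible} for $S$ if
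\begin{itemize}
\item the two sets received by each $\cup$-gate are disjoint, and
\item $\gap(S_v)\ge4d+1$ whenever an edge of delay $d$ leaves $v$.
\end{itemize}

A {\em block} of size $s$ is a circuit in $[0,s]^2$, with input $(0,0)$ and {\em output} $(s,s)$, built by the three rules below. All its edges point east or north, so the level of $(i,j)$ is $i+j$.
\begin{itemize}
\item The {\em elementary block} of delay $d$ is the path $(0,0)\to(1,0)\to(1,1)$, with delays $d$ and $0$.
\item Two blocks of sizes $s_1,s_2$ are put {\em in series} by identifying the output of the first with the input of the second. The size is $s_1+s_2$.
\item They are put {\em in parallel}, with size $s=s_1+s_2+3$, by placing their inputs at $(0,s_2+1)$ and $(1,0)$, respectively, and joining $(0,0)$ to both by straight paths. The output of the first is joined to a gate at $(s,s)$ by going north and then east, and that of the second by going east and then north. All new edges have delay $0$.
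\end{itemize}
We say that a block {\em maps} $S$ to $S'$ if it is admissible for $S$ and its output carries $S'$.

\begin{lem}\label{double}
If $g\ge7$, $\gap(S)\ge g$ and $0\le d\le2g$, with $g$ and $d$ integers, then a block of size $16$ maps $S$ to $S+d$. If $d\ge4$ and $\gap(S)\ge2d$, then a block of size $20$, called a {\em doubler}, maps $S$ to $S\cup(S+d)$. These blocks have no $\cap$-gate, and their delays are at most $d$.
\end{lem}

\begin{proof}
Since $\lfloor(g-1)/4\rfloor\ge g/8$, the number $d$ is a sum of $16$ integers in $[0,(g-1)/4]$. Put the corresponding elementary blocks in series. For the doubler, take $g=2d$ and put this block in parallel with an elementary block of delay $0$, using a $\cup$-gate.
\end{proof}

To use a fixed fraction of the grid, a long series must be folded.

\begin{lem}\label{pack}
Any $k$ blocks of size at most $20$ can be joined in a given order, output to input, by paths of edges of delay $0$, so as to form a circuit in a square of side $22\lceil\sqrt k\,\rceil$. Some of the blocks may be reflected.
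\end{lem}

\begin{proof}
Enlarge each block to size $20$ by appending elementary blocks of delay $0$. Form rows of $\lceil\sqrt k\,\rceil$ blocks, with horizontal offsets $0,22,44,\dots$, and join each output to the next input through the free column between them. Give the rows the vertical offsets $0,21,42,\dots$, and reflect every second row from left to right. One vertical edge then joins the end of a row to the beginning of the next.
\end{proof}

A circuit is placed on the grid by stretching it by the factor $3$. Each edge $v\to w$ becomes a path of nodes $v,\alpha,\beta,w$, and we call $\alpha,\beta$ its {\em inner nodes}. Two nodes of the stretched circuit are neighbours in the grid exactly when they are consecutive on one of these paths. Hence every neighbour of a node within the circuit is either a {\em predecessor} or a {\em successor} of it.

\section{The Newton-type iteration over many time steps}\label{newt}

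Three preliminary results lead to the lower bound. The first describes the inner nodes of an edge whose tail has the value $1$ at step $0$, and whose head has the value $\eps$ at step $p$, both being zero at all other steps.

\begin{lem}\label{cell}
Let $p\ge0$ be an integer, and suppose that $p=0$ or $r(p+2)\le1/100$. With $\alpha(-1)=\beta(-1)=0$, consider for $m\ge0$ the equations
\begin{align*}
(1+4r)\,\alpha(m)&=\max\{0,\ \alpha(m-1)-rc_\alpha+r\beta(m)+r\delta_{m,0}\},\\
(1+4r)\,\beta(m)&=\max\{0,\ \beta(m-1)-rc_\beta+r\alpha(m)+r\eps\delta_{m,p}\}.
\end{align*}
There are $c_\alpha,c_\beta,\gamma>0$ such that, for all sufficiently small $\eps\ge0$,
$$\beta(p)\ge\beta(m)+\gamma\quad(m\ne p),\qquad\qquad\alpha(m)=\beta(m)=0\quad(m\ge4p+6).$$
If $p=0$, then $\alpha$ and $\beta$ are positive at $m=0$ and zero afterwards.
\end{lem}

\begin{proof}
Divide the unknowns and the loads by $r$. The term $r\delta_{m,0}$ becomes $\delta_{m,0}$, and we replace it by the initial value $\alpha(-1)=1$. The solution is continuous in $\eps$, and we first take $\eps=0$.

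Let $p=0$. For small $a>0$ put
$$rc_\alpha=1+ra^2-(1+4r)a,\qquad rc_\beta=ra-(1+4r)a^2 .$$
Then $\alpha(0)=a$ and $\beta(0)=a^2$, so that $0<\alpha(0)<rc_\alpha$ and $0<\beta(0)<rc_\beta$. These inequalities persist for small $\eps$, and they imply $\alpha=\beta=0$ from step $1$ on.

Let $p\ge1$, and put
$$\theta=\frac{1+5r}{1+3r},\qquad c_\alpha=\frac1{\theta^{p+3/2}-1}-\frac72,\qquad c_\beta=\frac12 .$$
Since $\theta^{p+3/2}-1\le e^{2r(p+2)}-1\le2.1\,r(p+2)$, we have
\begin{equation}\label{calpha}
r(c_\alpha-1)\ge\frac{1/2.1-4.5/100}{p+2}\ge\frac1{3(p+2)} .
\end{equation}
In particular the loads are positive, and $\alpha,\beta\le1$.

Let $\hat\alpha,\hat\beta$ solve the linear equations obtained by always taking the second term in braces. Their sum and difference decouple, and one finds
$$\hat\beta(m)-\hat\beta(m-1)=\frac r2\left[\frac{c_\alpha+9/2}{(1+5r)^{m+1}}-\frac{c_\alpha+7/2}{(1+3r)^{m+1}}\right].$$
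The ratio of the two numerators is $\theta^{p+3/2}$. Hence this increment is positive for $m\le p$ and negative for $m>p$. For $0\le m\le p$ we thus have $\hat\beta(m)>0$, and also
$$r\hat\alpha(m)=\hat\beta(m)-\hat\beta(m-1)+4r\hat\beta(m)+r/2>0 .$$
So $(\alpha,\beta)=(\hat\alpha,\hat\beta)$ up to step $p$. The same identity and $\alpha\le1$ give $\beta(p)\le(p+1)r/2$.

Whenever $\alpha(m)>0$, (\ref{calpha}) gives $\alpha(m)\le\alpha(m-1)-1/(3p+6)$. Thus $\alpha$ is nonincreasing and vanishes for $m\ge3p+5$.

Next, $\beta(p+1)<\beta(p)$. This is clear if $\beta(p+1)=0$, and it follows from the second equation if $\alpha(p+1)=0$. In the remaining case $\beta(p+1)=\hat\beta(p+1)$. Since a time step preserves order, both components are nonincreasing from step $p$ on. For $m\ge3p+5$ the value $\beta(m)$ is zero or at most $\beta(m-1)-r/2$, and therefore $\beta(4p+5)=0$.

For small $\eps>0$, the values at step $4p+5$ are smaller than $rc_\alpha$ and $rc_\beta$, so both components vanish from step $4p+6$ on. The finitely many strict inequalities $\beta(p)>\beta(m)$ persist with a uniform margin.
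\end{proof}

The second result produces the pulses at the input. It uses the classical fact that a nontrivial real exponential sum with $k$ distinct exponents has at most $k-1$ real zeros, counted with multiplicity \cite{KS}.

\begin{lem}\label{source}
Let $r>0$ be arbitrary, and let $\mathcal M\subseteq\{1,\dots,\nu\}$ have $J\ge1$ elements. Consider (\ref{node}) on a path of $2J$ nodes with no further adjacencies among them. Let the first node have one outside neighbour whose value is $\eps$ at the steps in $\mathcal M$ and $0$ otherwise, all other outside values being zero. There are $B\ge\gamma>0$ with the following property. For every sufficiently small $\eps>0$, the loads and positive initial values on the path can be chosen so that the first node has the value $B$ at the steps in $\mathcal M$, and at most $B-\gamma$ at the other steps in $\{1,\dots,\nu\}$.
\end{lem}

\begin{proof}
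Let $L_0={\rm tridiag}(-1,4,-1)$, of order $2J$, and consider the linear recursion
$$(I+rL_0)\,\bfxi(m)=\bfxi(m-1)+r\eps\,1_{\mathcal M}(m)\,\bfe_1 .$$
The eigenvalues $\theta_i\in(0,1)$ of $(I+rL_0)^{-1}$ are distinct, and no eigenvector has a zero first entry. Hence
$$\xi_1(m)=\sum_{i=1}^{2J}a_i\theta_i^m+\eps\,\zeta(m),$$
where $\zeta$ does not depend on $\eps$, and where the $a_i$ can be prescribed freely through $\bfxi(0)$.

By counting dimensions, there is a nontrivial sum $g(t)=g_0+\sum_ig_i\theta_i^t$ with $g=g'=0$ on $\mathcal M$. It has at most $2J$ zeros, so these zeros are exactly double and there are no others. We may therefore assume $g<0$ outside $\mathcal M$. The bound on zeros also provides a sum $\tilde g(t)=\sum_i\tilde g_i\theta_i^t$, using only $J$ of the terms, with $\tilde g=-\zeta$ on $\mathcal M$. With $a_i=g_i+\eps\tilde g_i$ we get
$$\xi_1(m)=-g_0+g(m)+\eps\,(\tilde g(m)+\zeta(m)).$$
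This equals $-g_0$ on $\mathcal M$. For small $\eps$, it is at most $-g_0-\gamma$ at the other steps, with a fixed $\gamma>0$.

Finally, choose $a\ge g_0+\gamma$ so large that $\bfy(m)=\bfxi(m)+a\bfone$ is positive for $0\le m\le\nu$ and $0\le\eps\le1$. Then $\bfy$ solves (\ref{node}) with the loads $-aL_0\bfone$, and we take $B=a-g_0$.
\end{proof}

The third result puts these pieces together.

\begin{lem}\label{real}
Let a circuit without $\cap$-gates be admissible for a set with $J\ge1$ elements. Let $G$ consist of the stretched circuit and of a path of $2J$ nodes attached to its input, with no other adjacencies. Let $Q\ge7$ and $e\ge1$ be integers, and suppose that $r(Qd+2)\le1/100$ for every positive delay $d$. Then, for every $\nu$, there are loads and nonnegative initial values on $G$ for which the problem restricted to $G$ has these properties:
\begin{itemize}
\item on the circuit, the loads are positive and the initial values are zero;
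\item up to step $\nu$, a vertex $v$ is positive exactly at the steps in $e+QS_v$, and so are the inner nodes of each edge of delay $0$ leaving $v$.
\end{itemize}
\end{lem}

\begin{proof}
We say that $v$ {\em fires} at the steps in $e+QS_v$, and we enlarge $\nu$ so that it exceeds all of them. We prescribe the solution, with a small parameter $\eps>0$, and then verify (\ref{node}).

A vertex of level $k$ has the value $\eps^{k+1}$ when it fires, and $0$ otherwise. On the attached path we use Lemma~\ref{source}, with $\mathcal M$ the set of firings of the input.

Consider an edge $v\to w$ of delay $d$, with $v$ of level $k$, and apply Lemma~\ref{cell} with $p=Qd$. The inner nodes get the loads $\eps^{k+1}c_\alpha$ and $\eps^{k+1}c_\beta$. From each firing $m_0$ of $v$ until the next one, they take the values $\eps^{k+1}\alpha(m-m_0)$ and $\eps^{k+1}\beta(m-m_0)$; before the first firing they are zero. Two firings of $v$ are at least $Q(4d+1)\ge4p+7$ steps apart, so the inner nodes are at rest just before each of them. Moreover, $w$ fires at step $m_0+p$ with the value $\eps^{k+2}$, as Lemma~\ref{cell} requires.

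The vertex $w$ has other firings only if it is a gate. In that case $p=0$, and those firings occur at least $Q$ steps away from the firings of $v$. They leave the inner nodes at rest if $\eps<c_\beta$. Thus (\ref{node}) holds at all inner nodes.

Now let $w$ be a vertex of level $k$. Let $U(m)$ and $V(m)$ be the sums of the values of its predecessors and of its successors; for the input, $U$ is the value of the first node of the attached path. At all firings of $w$, these sums take the same values $U_*$ and $V_*$. For a gate, this uses that both entering edges have delay $0$ and carry disjoint sets. By Lemmas~\ref{cell} and~\ref{source}, there is $\gamma>0$, independent of $\eps$, such that $U_*\ge\gamma\eps^k$, and $U(m)\le U_*-\gamma\eps^k$ when $w$ does not fire. Also $V(m)=O(\eps^{k+1})$. Define the load by
$$rc_w=r(U_*+V_*)-(1+4r)\eps^{k+1}.$$
It is positive for small $\eps$. Equation (\ref{node}) holds at each firing, since $w$ is zero at the preceding step. At every other step,
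$$y_w(m-1)-rc_w+r\,(U(m)+V(m))\le-r\gamma\eps^k+O(\eps^{k+1})<0$$
for small $\eps$, so (\ref{node}) holds again. Only finitely many conditions have been placed on $\eps$.
\end{proof}

The bound on the number of iterations now follows.

\begin{thm}\label{main}
For every $M\ge1$ there are $\eta>0$ and $N_0$ with the following property. Let $N\ge N_0$, $\tau>0$ and $\nu\ge1$, and suppose that either
$$\mbox{\rm(i)}\quad\nu\le\eta n,\qquad\mbox{or}\qquad\mbox{\rm(ii)}\quad\tau\le\eta\ \mbox{ and }\ \nu\le2^{\eta n}.$$
Then there are time-independent loads $\bfc$ and an initial vector $\bfy(0)\ge\bfo$ such that iteration (\ref{iter}) satisfies
$$K_m\ge\eta n,\qquad m=1,\dots,\nu,$$
for every choice of starting matrices with memory $M$.
\end{thm}

\begin{proof}
Put $Q=M+7$ and $J=\lfloor10^{-6}n/Q\rfloor$. Choose $\eta$ and $N_0$ so that $200\,\eta\,(N+1)^2\le J$ for $N\ge N_0$. Let $j\ge0$ be the least integer with $8Q\,2^jJ\ge\nu$. Then $j=0$ in case (i), and $j\le J$ in case (ii).

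A {\em unit} is a sequence of $J$ elementary blocks of delay $0$, then $j$ doublers with $d=8\cdot2^{j-1},\dots,16,8$, and then $J$ more elementary blocks of delay $0$. It maps
$$S=\{8\cdot2^ji:0\le i<J\}\qquad\mbox{to}\qquad\{8i:0\le i<2^jJ\}.$$
Lay out $8Q$ units, one after another, by Lemma~\ref{pack}. After stretching, they occupy a square of side at most $66\lceil\sqrt{24QJ}\,\rceil\le N-5$, if $N_0$ is large. We place this square in the rows and columns $3,\dots,N-2$.

The first $J$ blocks of a unit, with their connections, form a path of more than $6J$ nodes. Take the last node of this path as the input of a circuit consisting of the rest of the unit, and keep the $2J$ nodes before it as the attached path. Discard the earlier nodes and the connections between units. No two units are now adjacent.

If $j=0$, there are no positive delays. If $j\ge1$, we are in case (ii), and the minimality of $j$ gives $4Q\,2^j<\nu/J$. Every delay satisfies $d\le4\cdot2^j$, and so
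$$r(Qd+2)\le\frac{2r\nu}J=\frac{2\tau(N+1)^2}J\le\frac1{100}.$$
We can thus apply Lemma~\ref{real} to the units, with the input set $S$ and with $e=1,\dots,8Q$, respectively. On the set $W$ of all remaining nodes we use zero initial values and the loads of Lemma~\ref{walls}.

Let $1\le m\le\nu$, and write $m=e+8Qi$ with $1\le e\le8Q$ and $0\le i<2^jJ$. The last $J$ blocks of unit $e$ form a path of more than $6J$ nodes. All of them are positive at step $m$, and zero at the $8Q-1$ preceding steps, as far as these exist. Choose $2J+1$ consecutive nodes of this path, avoiding its ends. At each of them $b_v(m)=-rc_v<0$, and
$$x_v(m')=-rc_v<0\qquad\mbox{for }\max\{1,m-M\}\le m'<m .$$
These nodes have zero initial values. So every starting matrix with memory $M$ vanishes on them, and by Lemma~\ref{walls} it vanishes on $W$. Lemma~\ref{peel} gives $K_m>J\ge\eta n$.
\end{proof}

\begin{rem}
Together with $K_m\le n+2$, Theorem~\ref{main} shows that the worst-case total is $\Theta(n\nu)$ throughout the stated range. Case (i) places no restriction on $\Delta t$. In case (ii), with $\tau=\eta$ and $\nu=n$, the time step is proportional to $h^2$ and the total has order $h^{-4}$.
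\end{rem}

\begin{rem}
The solutions and the iterates in the proof involve only the columns of $T$ that belong to the units, and these nodes are away from the boundary. The theorem therefore also holds for the Neumann matrices used in \cite{BS}.
\end{rem}

\section{The semi-discrete problem}\label{semi}

The changes of the coincidence set found above are not an artifact of the Euler method. With the time $t$ measured in units of $h^2$, the semi-discrete problem is
\begin{equation}\label{flow}
\bfy\ge\bfo,\qquad\bfy'+L\bfy+\bfc\ge\bfo,\qquad\bfy^T(\bfy'+L\bfy+\bfc)=0\qquad\mbox{for a.e. }t>0 .
\end{equation}
The original time $\tau=1$ corresponds to $t_*=(N+1)^2$. Problem (\ref{flow}) is the gradient flow of $\frac12\bfy^TL\bfy+\bfc^T\bfy$ on the nonnegative orthant, so it has a unique Lipschitz solution \cite{Br}. If $\bfy_\nu$ is the result of $\nu$ Euler steps with $r=t/\nu$, the estimate of Crandall and Liggett \cite{CL} gives
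\begin{equation}\label{cl}
\|\bfy(t)-\bfy_\nu\|_2\le2t\,\nu^{-1/2}\,\|L\bfy(0)+\bfc\|_2 .
\end{equation}
Two properties pass from the Euler method to the limit. If $\bfc\ge\bfo$, then $\max_vy_v$ does not increase. If $L\bfy(t_0)+\bfc\ge\bfo$, then $\bfy(t)\le\bfy(t_0)$ for $t\ge t_0$. Both also hold for the problem restricted to a set of nodes, and Lemma~\ref{walls} has an obvious analogue.

For an initial value $a\ge0$ and a locally integrable {\em drive} $g$, put
$$R[g](t)=\max\Big\{a+\int_0^tg,\ \max_{0\le s\le t}\int_s^tg\Big\}.$$
For equal initial values, $|R[g](t)-R[\tilde g](t)|\le\int_0^t|g-\tilde g|$. By Skorokhod's lemma \cite[Lemma 3.6.14]{KaS}, (\ref{flow}) is equivalent to
$$y_v=R\Big[\sum_{w\sim v}y_w-4y_v-c_v\Big],$$
with $a=y_v(0)$. On a stretched circuit we first study the simpler system
\begin{equation}\label{ideal}
z_v=R\Big[\sum_{w\to v}z_w-\hat c_v\Big],
\end{equation}
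where $w\to v$ means that $w$ is a predecessor of $v$.

For the next two lemmas, fix a circuit that is admissible for $\{0\}$ and whose output has the highest level, $\Lambda$. Let the integer $X$ bound all its delays and all elements of the sets $S_v$. Put
$$\Theta=16(X+1)+\Lambda,\qquad\omega=\frac{10^{-6}}\Theta,\qquad\mu_k=\omega^{k+1},\qquad\mu=\mu_\Lambda,\qquad\sigma=\frac1{10}.$$

\begin{lem}\label{pulses}
Let the initial value be $20\mu_0$ at the input and zero elsewhere. There are loads $\hat c_v\ge\mu$ such that the solution of (\ref{ideal}) is at most $1$, vanishes for $t\ge\Theta$, and satisfies
$$z_v(t)=\sum_{s\in S_v}\varphi_v(t-4s-k)$$
at each vertex $v$ of level $k$. Here $\varphi_v\ge0$ is supported in $[-\sigma,\sigma]$ and has integral $\mu_k$. The loads can be computed within $\delta$ in time polynomial in the size of the circuit, $\log\Theta$ and $\log(1/\delta)$.
\end{lem}

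\begin{proof}
At the input take the load $200\mu_0$. Then $z=20\mu_0(1-10t)$ on $[0,\sigma]$ and $z=0$ afterwards, as required. We continue by induction on the level.

Consider an edge $v,\alpha,\beta,w$ of delay $d$, with $v$ of level $k$, and put
$$p=4d+1\le\Theta,\qquad\kappa=\frac{\mu_k}{3p},\qquad A=\max_{|s|\le\sigma}\Big(\kappa s+\int_s^\sigma\varphi_v\Big).$$
Then $|A/\kappa-3p|\le\sigma$. Choose $\hat c_\alpha=\kappa$ and $\hat c_\beta=A-\kappa p\ge\kappa$. We compute the response, from rest, to a single pulse $\varphi_v(t)$.

The definition of $R$ gives $z_\alpha(t)\le A-\kappa t$ on $[-\sigma,\sigma]$, and $z_\alpha(t)=\max\{0,A-\kappa t\}$ for $t\ge\sigma$. Hence the drive of $\beta$ is at most $\kappa(p-t)$ on $[-\sigma,\sigma]$, equals $\kappa(p-t)$ on $[\sigma,A/\kappa]$, and is negative afterwards. It follows that $z_\beta\le2\kappa p\sigma$ on $[-\sigma,\sigma]$, and that
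\begin{equation}\label{parab}
z_\beta(t)=\max\Big\{0,\ H-\frac\kappa2(t-p)^2\Big\}\quad(t\ge\sigma),\qquad\frac\kappa2(p-\sigma)^2\le H\le\frac\kappa2(p+\sigma)^2,
\end{equation}
where $H=z_\beta(\sigma)+\kappa(p-\sigma)^2/2$. Indeed, this parabola reaches zero no later than $2p+\sigma<A/\kappa$. Both inner nodes vanish outside $[-\sigma,3p+\sigma]$. By admissibility the pulses of $v$ are at least $4p$ apart, so each of them produces this same response.

Suppose that $w$ is not a gate. Put
$$\rho=(8p\omega/3)^{1/4}<\sigma/2,\qquad\hat c_w=H-\kappa\rho^2/2\ge0.4\,\kappa p^2 .$$
The drive of $w$ is positive exactly for $|t-p|<\rho$, and it equals $\kappa(\rho^2-(t-p)^2)/2$ for $|t-p|\le2\rho$. Integration gives $z_w(t)=\varphi_w(t-p)$, where
\begin{equation}\label{cubic}
\varphi_w(s)=\frac\kappa6(s+\rho)^2(2\rho-s)\quad\mbox{on }[-\rho,2\rho],\qquad\varphi_w=0\quad\mbox{elsewhere}.
\end{equation}
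The integral of $\varphi_w$ is $9\kappa\rho^4/8=\mu_{k+1}$. The shift by $p=4d+1$ accounts for the delay and for the change of level.

Suppose that $w$ is a gate. By {\bf C3} and (\ref{cubic}), the tails of its two entering edges have the same pulse shape, and $p=1$ on both edges. So the two edges have the same response $z_\beta$, and responses that belong to different integers $s$ have disjoint supports. At a $\cup$-gate we use the load just defined. At a $\cap$-gate we take
$$\rho=(4\omega/3)^{1/4},\qquad\hat c_w=2H-\kappa\rho^2>H .$$
A single response then has no effect. Two simultaneous responses give twice the function (\ref{cubic}), and the integral is again $\mu_{k+1}$.

The loads chosen at this step are at least $0.4\,\kappa\ge\mu_{k+1}\ge\mu$. The values are at most $\Theta\mu_k<1$, and they vanish after time $4X+\Lambda+3(4X+1)+\sigma\le\Theta$.

Finally, $\varphi_v$ is an explicit unimodal function, linear or cubic on its support. The node $\alpha$ leaves zero when $\varphi_v$ first exceeds $\kappa$, and $\beta$ leaves zero when $z_\alpha$ first exceeds $\hat c_\beta$. Neither returns to zero before time $\sigma$. Thus $A$, $H$ and the loads are obtained by a bounded number of arithmetic operations and of root extractions for polynomials of degree at most four. These operations start from $\omega$, $\mu_k$ and the delays of at most two consecutive edges. The loads are therefore algebraic numbers of bounded degree with descriptions of polynomial length, and they can be approximated in the stated time.
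\end{proof}

A change of scale makes the five-point problem follow (\ref{ideal}). We allow one additional node, the {\em recorder}, which is a successor of the output, has no other neighbour in the circuit, and has zero load and zero initial value. In (\ref{ideal}) it integrates the output, so its value is at most $\Theta\mu\le1$. Let $\lambda(v)\le3\Lambda+1$ be the length of a directed path of nodes from the input to the node $v$.

\begin{lem}\label{scale}
Let $\delta=10^{-7}\mu\,\Theta^{-3\Lambda-2}$, and let $|\tilde c_v-\hat c_v|\le\delta$, with $\tilde c_v=0$ at the recorder. Use the loads $c_v=\delta^{\lambda(v)-1}\tilde c_v$ on the circuit and the recorder, the load $5$ elsewhere, and the initial values of Lemma~\ref{pulses}. Then the solution of (\ref{flow}) vanishes outside the circuit and the recorder, and on them $Z_v(t)=\delta^{-\lambda(v)}y_v(\delta t)$ satisfies
$$|Z_v(t)-z_v(t)|\le\mu/50,\qquad0\le t\le\Theta .$$
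Moreover, if $v$ is not the recorder and $z$ vanishes at all predecessors of $v$ at a time $t\le\Theta$, then the drive of $Z_v$ at that time is at most $-\mu/2$.
\end{lem}

\begin{proof}
The loads are nonnegative, so the solution of the restricted problem is at most $1$. It therefore solves the problem on the whole grid. The change of variables gives
$$Z_v=R\Big[\sum_{w\to v}Z_w-\tilde c_v-4\delta Z_v+\delta^2\sum_{v\to w}Z_w\Big].$$
Let $E(t)=\max_v\Theta^{-\lambda(v)}|Z_v(t)-z_v(t)|$. A node has at most two predecessors and at most four successors. Since $0\le z\le1$ and $\delta\Theta\le1$,
$$E(t)\le\int_0^t\Big[\Big(\frac2\Theta+4\delta+4\delta^2\Theta\Big)E+9\delta\Big]\le9\delta\Theta+\frac{10}\Theta\int_0^tE,\qquad t\le\Theta .$$
Gronwall's inequality gives $E\le9e^{10}\delta\Theta$. Hence $|Z_v-z_v|\le9e^{10}\delta\,\Theta^{3\Lambda+2}\le\mu/50$. In the situation of the last assertion, the drive is at most $2\mu/50-\mu+\delta+8\delta^2\le-\mu/2$.
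\end{proof}

\begin{thm}\label{switch}
For all sufficiently large $N$ there are loads $\bfc\ge\bfo$, an initial vector $\bfy(0)\ge\bfo$ with one nonzero entry, and a node $v$, such that the component $y_v$ of the solution of (\ref{flow}) becomes positive and returns to zero at least $2^{\lfloor n/10^4\rfloor}$ times in $[0,t_*]$.
\end{thm}

\begin{proof}
Let $j=\lfloor n/10^4\rfloor$. Take $j$ doublers that map $\{0\}$ to $\{8i:0\le i<2^j\}$, followed by an elementary block of delay $0$. By Lemma~\ref{pack}, the stretched circuit fits in the grid. Let $v$ be its output, and use the data of Lemma~\ref{scale}.

Within distance $\sigma$ of each time $t_i=32i+\Lambda$, the function $z_v$ reaches at least $\mu/(2\sigma)=5\mu$. So $Z_v$ is positive somewhere in that interval. On $[t_i+2,t_i+3]$ the function $z$ vanishes at $v$ and, by (\ref{parab}), at its predecessor. There $Z_v$ starts from at most $\mu/50$ and has a drive of at most $-\mu/2$, so $Z_v(t_i+3)=0$. For $y_v$, all this happens before the time $\delta\Theta\le t_*$.
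\end{proof}

A method that locates every change of the coincidence set may therefore need exponential time. To reach all methods, we use the fact that deciding a quantified Boolean formula, with its quantifier-free part in conjunctive normal form, is PSPACE-complete \cite{SM}.

\begin{lem}\label{qbf}
From such a formula, with $l$ variables, one can construct in polynomial time a block that maps $\{0\}$ to a set with one element if the formula is true, and to the empty set otherwise. For this block one can take $X=2^{O(l)}$.
\end{lem}

\begin{proof}
Number the variables $\xi_0,\dots,\xi_{l-1}$, starting from the innermost quantifier. Identify an assignment with the integer $a=\sum_i2^i\xi_i$, and let $\Phi_0(a)\in\{0,1\}$ be the value of the quantifier-free part. Put
$$\Phi_{k+1}(a)=\Phi_k(2a)\star_k\Phi_k(2a+1),$$
where $\star_k$ is $\vee$ if $\xi_k$ is existential and $\wedge$ if it is universal. The value of the formula is $\Phi_l(0)$. Let $q_k=8\cdot2^k$, $o_0=0$ and $o_{k+1}=o_k+q_k+1$. We build blocks that map $\{0\}$ to
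$$S_k=\{o_k+q_ka+\Phi_k(a):0\le a<2^{l-k}\}.$$

For an integer $o\ge0$ and $I\subseteq\{0,\dots,l-1\}$, call $\{o+\sum_{i\in I}\xi_iq_i:\xi_i\in\{0,1\}\}$ a {\em cube}. It is obtained from $\{0\}$ by one elementary block and $|I|$ doublers, taken in decreasing order of $i$.

We may assume that no variable occurs twice in a clause. Represent the assignment $a$ by $8a$. The assignments that falsify a clause form a cube. Those that satisfy it form a disjoint union of cubes, according to the first true literal. Intersecting these unions gives $\{8a:\Phi_0(a)=1\}$. The set $\{8a:\Phi_0(a)=0\}$ is a disjoint union of similar intersections, according to the first false clause. Add $1$ to the offsets of all cubes used for the first set, and unite the two sets. This gives $S_0$, through polynomially many parallel compositions of cubes.

We now pass from $S_k$ to $S_{k+1}$. For $j\in\{-1,0,1\}$, the set
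$$E_j=S_k\cap(S_k+q_k+j)$$
consists of the elements of $S_k$ with $a\ge1$ and $\Phi_k(a)-\Phi_k(a-1)=j$. Let $(d_{-1},d_0,d_1)$ be $(2,1,1)$ if $\star_k$ is $\vee$, and $(1,1,0)$ if it is $\wedge$. The three sets $E_j+d_j$ are disjoint, and their union is
$$S'_k=\{o_k+1+q_ka+(\Phi_k(a-1)\star_k\Phi_k(a)):1\le a<2^{l-k}\}.$$
Since $\gap(S_k)\ge q_k-1\ge7$, Lemma~\ref{double} shows that a block of bounded size maps $S_k$ to $S'_k$. Put it in series after the block for $S_k$.

The set $S_{k+1}$ consists of the elements of $S'_k$ with odd $a$. It is the intersection of $S'_k$ with
$$\{o_{k+1}+q_{k+1}a+i:0\le a<2^{l-k-1},\ i\in\{0,1\}\},$$
which is a disjoint union of two cubes. One more parallel composition therefore gives $S_{k+1}$, and the size has grown by $O(l)$. At the end, intersect $S_l$ with $\{o_l+1\}$.
\end{proof}

\begin{thm}\label{pspace}
Consider the following task. Given $N$, rational vectors $\bfc$ and $\bfy(0)\ge\bfo$ with $N^2$ entries, a node $v$ and a rational $\eps>0$, all written in binary, compute within $\eps$ the value $y_v(t_*)$ of the solution of (\ref{flow}). This task can be carried out in polynomial space. It is PSPACE-hard, even if $\bfc\ge\bfo$ and $\bfy(0)$ has only one nonzero entry.
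\end{thm}

\begin{proof}
By (\ref{cl}), an error of $\eps/2$ is reached with a number $\nu$ of Euler steps that has polynomially many digits. Solve each step exactly by (\ref{iter}), and round the result to a nonnegative vector on a fixed binary mesh, with Euclidean error at most $\eps/(2\nu)$. The steps are nonexpansive, so the rounding errors add up to at most $\eps/2$, and all computed vectors have norm at most $\|\bfy(0)\|_2+t_*\|\bfc\|_2+\eps$. Only the current vector and a counter have to be kept from one step to the next. This takes polynomial space.

For the hardness, take the block of Lemma~\ref{qbf} and append an elementary block of delay $0$. Stretch it, and let the recorder $v$ be the east neighbour of the output. This fits in a grid of polynomial size. Use the data of Lemma~\ref{scale}, with rational $\tilde c$, and put
$$\eps=\frac\mu6\,\delta^{3\Lambda+1}\,64^{-t_*}.$$
All these numbers can be written down in polynomial time.

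Suppose that the formula is true. The output has one pulse, of integral $\mu$, so $z_v(\Theta)=\mu$ and $Z_v(\Theta)\ge\mu/2$. Since $c_v=0$, we have $y_v'\ge-4y_v$. Hence
$$y_v(t_*)\ge\frac\mu2\,\delta^{3\Lambda+1}e^{-4t_*}\ge3\eps .$$

Suppose that the formula is false. Then $z$ vanishes identically at the predecessor of the output. By Lemma~\ref{scale}, the drive of the output is negative on $[0,\Theta]$. So the output stays at zero on this interval, and so does the recorder. At time $\Theta$ all the functions $z_w$ vanish. Lemma~\ref{scale} then shows that every node of the circuit has a negative drive. The recorder has drive zero, and the remaining nodes have negative drives because their load is $5$. This means that $L\bfy(\delta\Theta)+\bfc\ge\bfo$. Consequently $y_v(t_*)\le y_v(\delta\Theta)=0$.

An approximation within $\eps$ distinguishes the two cases.
\end{proof}

\begin{rem}
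Both time and the obstacle are needed for this result. The stationary problem is solved exactly, in polynomial time, by the iteration of \cite{BS}. Without the obstacle, the Taylor series of the matrix exponential gives the solution in polynomial time, since $\|t_*L\|_2\le8(N+1)^2$. By (\ref{cl}), the hardness also holds for approximating the Euler solution at the final time, when $\nu$ is given in binary.
\end{rem}

\section{Conclusions}\label{concl}

For the five-point parabolic obstacle problem with time-independent data, the bound of $O(n)$ linear systems per time step in \cite{BS} cannot be improved by averaging over the time steps, in the range of Theorem~\ref{main} and for starting guesses with bounded memory. The total of $\nu+n$ known for the American put does not extend to general data. The coincidence set of the semi-discrete problem can change exponentially often, and computing its solution to high precision is PSPACE-complete.

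The examples depend on the discretization, and their data span many orders of magnitude. They give no lower bound for fixed smooth data, or for a tolerance comparable with the discretization error. We have not determined whether similar examples exist in one space dimension, nor whether the number of changes of the coincidence set is always at most $2^{O(n)}$.

\end{document}
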